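# Random Selection under Adaptive Corruptions: the $\sqrt{nm}$ Law and the Optimality of the Lightest Bin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random selection protocol, $n$ parties broadcast messages to agree on one of $m$ outcomes. An adaptive adversary corrupts up to $k$ of them along the way and tries to impose an outcome fixed in advance. For one bit the threshold is known to be about $\sqrt n$ corruptions, but attacks on bits do not compose and the dependence on $m$ was open. We determine it for protocols with any number of rounds and any message length. Our tool is a clamping rule, like that of *mentored decoding* (a lossy form of speculative decoding), which we use to tie $m$ adversaries to one shared target. We show that (i) for $m\le n$ and $k\le n/4$, the best achievable bound on the probability of imposing an outcome is $\Theta(\min\{1,(1+k^2/n)/m\})$, so the threshold is $\Theta(\sqrt{nm})$; (ii) for $\sqrt{nm}\ll k\ll n$, Feige's lightest bin protocol has the optimal failure exponent, leading constant included; and (iii) outcomes can be protected against unequal budgets $k_1\le\dots\le k_m\le n/10$ exactly when $k_1=O(\sum_{j\ge2}n/k_j)$.

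## 1 Introduction

Distributed systems often need a common random choice that no small coalition can dictate. In the *full-information model* of Ben-Or and Linial (1985), all messages are public and the adversary is computationally unbounded. It is *adaptive* if it chooses whom to corrupt as the execution unfolds. When the choice is a single bit, majority withstands order $\sqrt n$ adaptive corruptions, and no protocol does better by more than polylogarithmic factors (Haitner and Karidi-Heller, 2020).

Many choices have more than two options. It is tempting to attack an $m$-valued outcome bit by bit, at a cost near $\sqrt n\log m$. An elementary example rules this out. Start from $m=n+1$ candidates and let each party delete one at random. A corruption made when $s$ candidates remain multiplies the chances of a given candidate by at most $s/(s-1)$. So $k$ corruptions raise them to at most $(k+1)/(n+1)$, and imposing about $\log n$ bits takes $\Omega(n)$ corruptions. How many corruptions can a selection among $m$ outcomes withstand?

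**This paper** answers the question. It draws on a trade-off seen in language model inference. Speculative decoding keeps or resamples a drafted token so as to match a target distribution exactly. Tran-Thien and Nock (2026) study its relaxation, mentored decoding. They show that the optimal rule *clamps* a likelihood ratio, and that a first-order reduction in resampling costs a vanishing amount of divergence at first order. For us, an honest party is a drafter and a corruption is a resampling.

**On the attack side**, we build one adversary per outcome and choose all $m$ of them jointly, through a clamp and a fixed point. Each corrupts about $k$ parties, and the *product* of their failure probabilities is at most about $\exp(-k^2/2n)$. Hence one of them fails with probability at most about $\exp(-k^2/2nm)$.

**On the protocol side**, we match the attack in two regimes. Above $\sqrt{nm}$ corruptions, the lightest bin protocol of Feige (1999) attains the exact exponent. Below, a new protocol that repeatedly duplicates and deletes candidates keeps every probability within a factor $O(1+k^2/n)$ of uniform.

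**On unequal budgets**, we characterize how cheap some outcomes must be for the others to be expensive. In particular, one outcome that costs only $\sqrt n$ allows all others to cost $m\sqrt n$, rather than $\sqrt{nm}$.

**The paper is laid out as follows.** Section 2 reviews earlier work. Section 3 defines the problem and states the results. Section 4 derives the attack and relates it to mentored decoding, and Section 5 gives the protocols. Section 6 discusses consequences and limits, and Section 7 concludes. Proofs missing from the main body are in the Appendix. Beyond textbook inequalities, they use only Brouwer's theorem and a binomial tail bound of Slud (1977).

## 2 Related Work

On **adaptive coin flipping**, Ben-Or and Linial (1985) conjectured that majority is optimal. Lichtenstein et al. (1989) proved this when each party sends one bit. Up to polylogarithmic factors, Goldwasser et al. (2015) handled symmetric one-round protocols, Kalai et al. (2018) handled protocols in which each party speaks once, and Haitner and Karidi-Heller (2020) handled all protocols. This last work is the closest to ours. We borrow its idea of corrupting parties by repeated lotteries and changing their messages only gently. Its authors also note that one value of the bit can cost $\Omega(n)$ corruptions, and they ask which models allow attacks in a chosen direction. Theorem 6 quantifies this asymmetry in the standard model, for any number of outcomes.

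On **selection from large sets**, the literature mostly concerns *static* coalitions, fixed before the execution (Goldreich et al., 1998; Feige, 1999; Gradwohl et al., 2006). We use one attack of Goldreich et al., reproved as Lemma A, when $m$ is exponentially large in $k$.

A **strongly adaptive** adversary may corrupt a party after seeing its intended message (Goldwasser et al., 2015). It can force any event of probability $p$ with $O(\sqrt{n\log(1/p)})$ expected corruptions; see Etesami et al. (2020) for product distributions and Efron (2026) for many-turn protocols. For one-round games in which the adversary sees the messages and may only hide them, Bar-Joseph and Ben-Or (1998) force one of $m$ outcomes with $O(m\sqrt{n\log n})$ faults. These attacks are unavailable when corruption must precede the message. In that model we know of no earlier attack with the right dependence on $m$, nor of a conjectured answer.

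Finally, **keeping or resampling from a residual distribution** is the mechanism of speculative decoding (Leviathan et al., 2023; Chen et al., 2023). Its lossy version was formulated by Tran-Thien (2023). Tran-Thien and Nock (2026) extended it to all $f$-divergences and related it to weighted geometric averages of models. Clamped likelihood ratios go back to Huber (1965), and the geometric average as a measure of overlap between several distributions goes back to Matusita (1967).

## 3 Random selection

We write $[n]=\{1,\dots,n\}$. Vectors are bold, inequalities between them are coordinate-wise, and $\odot,\oslash$ are the coordinate-wise product and quotient. $\Phi$ is the standard normal distribution function. Throughout, $m\ge2$ and budgets are integers in $[n]$.

### 3.1 The problem

**Definition 1.** An *$(n,m)$-protocol* is a finite rooted tree. Each internal node $h$, a partial transcript, has a speaker $i(h)\in[n]$ and a distribution $P_h>0$ over the messages $x$ leading to its children $hx$. Each leaf $\omega$ has an outcome $o(\omega)\in[m]$.

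An *adaptive adversary* sees the transcript and may corrupt parties, permanently, before any message. At node $h$, an honest speaker then draws $x\sim P_h$. A corrupted speaker sends a message chosen by the adversary.

A party may speak any number of times, and none of our bounds depends on the size of the tree. Malformed messages are read as a fixed legal one.

**Definition 2.** For a protocol $\Pi$, let $\varepsilon_j(\Pi,k)$ be the least probability of $\{o\ne j\}$ over adversaries that never corrupt more than $k$ parties. The *value* of the selection problem is
$$\sigma(n,m,k)=\inf_{\Pi}\ \max_{j\in[m]}\ \big(1-\varepsilon_j(\Pi,k)\big).$$

Honest play shows that $\sigma\ge1/m$.

### 3.2 Warmup: the lightest bin

In Feige's protocol, each party throws a ball into a uniformly random bin among $m$. The outcome is the first bin with the fewest balls.

We need the inequality of Slud (1977, Theorem 2.1). If $B\sim\mathrm{Bin}(N,p)$ and $l$ is an integer with $Np\le l\le N(1-p)$, then
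$$\Pr[B\ge l]\ \ge\ \Phi\Big(-\frac{l-Np}{\sqrt{Np(1-p)}}\Big).\tag{1}$$

**Lemma 3.** Let $m\ge3$, $n\ge6$ and $k\le n/4$. In the lightest bin protocol, every $j$ satisfies
$$\varepsilon_j(\Pi,k)\ \ge\ \Phi\Big(-\frac{k+m}{\sqrt{(n-k)(m-1)}}\Big).$$

*Proof.* Corruption precedes the draw, so the successive honest throws can be read off an i.i.d. sequence. At least $n-k$ of its terms are read. Bin $j$ therefore receives at least $B\sim\mathrm{Bin}(n-k,1/m)$ balls. It is not the lightest if $B\ge l=\lfloor n/m\rfloor+1$. Since $(n-k)/m\le l\le n/2\le(n-k)(1-1/m)$, inequality (1) applies and gives the claim. ∎

For $m\le n$ and $k\le\sqrt{nm}/4$, the bound exceeds $0.03$. The reason is that the adversary cannot remove balls from its bin, so it has to fill the others.

### 3.3 The general solution

The first result gives the value up to a constant factor.

**Theorem 4.** For all $n,m,k$,
$$\sigma(n,m,k)\ \ge\ \frac1{192}\min\Big\{1,\frac{1+k^2/n}{m}\Big\}.\tag{2}$$
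If $k\le n/4$, then
$$\sigma(n,m,k)\ \le\ 4500\,\Big(1+\frac mk\Big)^{3k/n}\,\frac{1+k^2/n}{m}.\tag{3}$$
Hence $\sigma=\Theta(\min\{1,(1+k^2/n)/m\})$ whenever $k\le n/4$ and $m\le ke^{n/k}$. This range includes every $m\le n$.

The second result describes how fast the value approaches one.

**Theorem 5.** For all $n,m,k$,
$$1-\sigma(n,m,k)\ \le\ 2\exp\Big(-\frac{k^2}{2n(m-1)\,(1+3\sqrt{k/n})^2}\Big).\tag{4}$$
Along any sequence with $m\ge3$, $k/\sqrt{nm}\to\infty$ and $k/n\to0$,
$$\ln\frac1{1-\sigma(n,m,k)}=(1+o(1))\,\frac{k^2}{2n(m-1)},$$
and the lightest bin protocol attains this exponent.

By (4) and Lemma 3, for $3\le m\le n$, imposing some outcome with probability $0.99$ on the most resilient protocol takes $\Theta(\sqrt{nm})$ corruptions.

The third result gives each outcome its own budget.

**Theorem 6.** Let $k_1\le\dots\le k_m$ and
$$H=\frac{k_1}{\sum_{j\ge2}n/k_j}.$$
Every protocol satisfies $\min_j\varepsilon_j(\Pi,k_j)\le2e^{-H/72}$. Conversely, if $n\ge100$ and $k_m\le n/10$, some protocol satisfies $\min_j\varepsilon_j(\Pi,k_j)\ge\Phi\big(-8\sqrt{\max\{1,H\}}\big)$.

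Thus all $m$ adversaries can be made to fail with probability $\Omega(1)$ if and only if $H=O(1)$. Appendix I.3 derives the three theorems from the next two sections.

## 4 Random selection meets mentored decoding

Throughout this section we fix a protocol, a probability vector $\boldsymbol\alpha>\mathbf0$ on $[m]$, a vector $\mathbf z^0\in(0,\infty)^m$, and reals $\gamma,A>0$. We set
$$\beta=e^{-\gamma},\qquad \alpha_*=\min_j\alpha_j,\qquad \kappa=\frac{\gamma}{1+\gamma/\alpha_*}.$$

### 4.1 One target for $m$ drafters

Suppose a drafter puts mass $p$ on a token and the target puts mass $q$ on it. Mentored decoding accepts the mass $\min\{p,(1+a)q\}$, where $a$ sets the exchange rate between acceptance and divergence.

Now let $m$ drafters put masses $z_1,\dots,z_m$ on one token, and let them share a target mass $\tau$ that we are free to choose. We reward the accepted masses $w_j\le z_j$ and charge the reverse Kullback–Leibler generator $f(s)=s-1-\ln s$. The objective is
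$$\sum_j\alpha_j\big[(1-\beta)w_j-\tau f(w_j/\tau)\big].$$
The best target is the geometric average $\tau=G(\mathbf w)=\prod_jw_j^{\alpha_j}$. Substituting it gives the function on which the attack rests:
$$N(\mathbf z)=\max_{\mathbf0\le\mathbf w\le\mathbf z}F(\mathbf w),\qquad F(\mathbf w)=G(\mathbf w)-\beta\,\boldsymbol\alpha^\top\mathbf w.\tag{5}$$

**Lemma 7.** Let $c_j=\beta\alpha_j(e^{\gamma/\alpha_j}-1)$. The following hold on $(0,\infty)^m$.

1. $N$ is positive, concave and continuous.
2. $N(\mathbf z)\le c_jz_j$ for every $j$. Equality holds if $z_l=e^{\gamma/\alpha_j}z_j$ for all $l\ne j$.
3. Every maximizer in (5) is a clamp, $w_j=\min\{z_j,e^\gamma G(\mathbf w)\}$, and satisfies $N(\mathbf z)\ge\kappa G(\mathbf w)$.
4. Let $\mathbf r>\mathbf0$ be a finitely supported random vector with $\mathbb E\,\mathbf r=\mathbf1$. Put $\delta=1-\mathbb E\,N(\mathbf z\odot\mathbf r)/N(\mathbf z)$. Then $0\le\delta<1$ and $\mathbb E\,G(\mathbf r)\le e^{-\kappa\delta}$.

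The proof is in Appendix I.1. By items 1 and 2,
$$u_j(\mathbf z)=\frac{N(\mathbf z)}{c_jz_j}\in(0,1].$$
This will be the conditional probability that adversary $j$ has left a party in state $\mathbf z$ honest. The number $\delta$ will be the probability of a new corruption.

Item 4 explains the use of a lossy rule. The lossless analogue of $N$ is $\min_jz_j$, for which $\delta$ can be of first order in $\mathbf r-\mathbf1$. A party sending many unimportant messages would then almost surely be corrupted. With the clamp, $\delta$ is of second order.

### 4.2 Choosing the $m$ adversaries jointly

We attach to each node a vector $\mathbf v(h)$, whose $j$-th coordinate records how much adversary $j$ favors that node. Let $L=e^{\kappa A/\alpha_*}-1$.

A *labeling* consists of a vector $\mathbf v(h)\in[1,1+L]^m$ for each internal node and a number $y(\omega)\in[0,L]$ for each leaf. At a leaf we set
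$$v_j(\omega)=1+y(\omega)\ \text{ if }j=o(\omega),\qquad v_j(\omega)=1\ \text{ otherwise}.$$

Let $\mathbf r_h(x)=\mathbf v(hx)\oslash\mathbf v(h)$. Each party starts in state $\mathbf z^0$. When it sends $x$ at $h$, its state is multiplied coordinate-wise by $\mathbf r_h(x)$, and the other states do not change. Write $\mathbf z_h$ for the state of the speaker at $h$, and define
$$Z_h=\sum_x\frac{P_h(x)N(\mathbf z_h)}{N(\mathbf z_h\odot\mathbf r_h(x))},\qquad
\lambda_h(x)=\frac{P_h(x)N(\mathbf z_h)}{Z_h\,N(\mathbf z_h\odot\mathbf r_h(x))},\qquad
\delta_h=\max\Big\{0,1-\frac1{Z_h}\Big\}.\tag{6}$$
Each $\lambda_h$ is a probability distribution. Finally, let $a(h)$ be the sum of $\delta_g$ over the strict ancestors $g$ of $h$.

States depend on earlier labels, while labels must anticipate the outcome. A fixed point resolves this circularity.

**Lemma 8.** There is a labeling such that:

- (a) $\sum_x\lambda_h(x)\mathbf r_h(x)=\mathbf1$ at every internal node $h$;
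- (b) every leaf has $a(\omega)\le A$, and has $y(\omega)=L$ if $a(\omega)<A$.

*Proof.* Labelings form a compact box. Consider the simultaneous update
$$\mathbf v(h)\leftarrow\sum_x\lambda_h(x)\mathbf v(hx),\qquad y(\omega)\leftarrow y(\omega)+A-a(\omega)\ \text{ clamped to }[0,L].$$
It maps the box to itself, and it is continuous by Lemma 7.1. By Brouwer's theorem it has a fixed point. There, (a) holds. Also, $a(\omega)<A$ forces $y(\omega)=L$, and $a(\omega)>A$ forces $y(\omega)=0$.

Suppose some leaf has $a(\omega)>A$. It has an ancestor $h$ with $a(h)\le A<a(h)+\delta_h$, so $\delta_h>0$. Every leaf below $h$ then has $y=0$. Averaging upwards gives $\mathbf v=\mathbf1$ on the whole subtree rooted at $h$. Hence $\mathbf r_h\equiv\mathbf1$, $Z_h=1$ and $\delta_h=0$, a contradiction. ∎

Fix such a labeling. By (6),
$$\sum_x\lambda_h(x)N(\mathbf z_h\odot\mathbf r_h(x))=N(\mathbf z_h)/Z_h.$$
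Property (a) lets us apply Lemma 7.4, which gives
$$\delta_h=1-\frac1{Z_h},\qquad\sum_x\lambda_h(x)G(\mathbf r_h(x))\le e^{-\kappa\delta_h}.\tag{7}$$
By (a) again, $q_{j,h}(x)=\lambda_h(x)r_{h,j}(x)$ is a probability distribution for each $j$. Substituting the definitions of $\lambda_h$ and $u_j$ yields
$$(1-\delta_h)\,u_j(\mathbf z_h)\,P_h(x)=q_{j,h}(x)\,u_j(\mathbf z_h\odot\mathbf r_h(x)).\tag{8}$$

### 4.3 The attack: main theorem

> **Algorithm 1** (adversary $j$)
>
> **Step 1.** Before the execution, corrupt each party independently with probability $1-u_j(\mathbf z^0)$.
>
> **Step 2.** At each node $h$, if the speaker is honest, corrupt it with probability $\delta_h$.
>
> **Step 3.** If the speaker is now corrupted, draw its message from the residual distribution
> $$s(x)=\frac{q_{j,h}(x)-(1-\delta_h)u_j(\mathbf z_h)P_h(x)}{1-(1-\delta_h)u_j(\mathbf z_h)}.$$

The numerator is nonnegative by (8), and it sums to the denominator. If the denominator vanishes, the proof below shows that Step 3 is reached with probability zero.

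**Theorem 9.** Let $\varphi_j$ be the probability that $o\ne j$ under adversary $j$. Then
$$\prod_j\varphi_j^{\alpha_j}\le e^{-\kappa A}.\tag{9}$$
Let $K_j=n(1-u_j(\mathbf z^0))+A$. For $k\ge K_j$, adversary $j$ makes more than $k$ corruptions with probability at most $\exp(-(k-K_j)^2/2k)$. Consequently,
$$\varepsilon_j(\Pi,k)\le\varphi_j+\exp\Big(-\frac{(k-K_j)^2}{2k}\Big).\tag{10}$$

*Proof.* **The law of the transcript.** We claim that, given the transcript $h$ and before Step 2, the corruption statuses of the parties are independent, and a party in state $\mathbf z$ is honest with probability $u_j(\mathbf z)$. Step 1 makes this true at the root $\emptyset$.

Assume it holds at $h$, and put $u'=u_j(\mathbf z_h\odot\mathbf r_h(x))$. By (8), the speaker stays honest and sends $x$ with probability $q_{j,h}(x)u'$. By Step 3, it is corrupted and sends $x$ with probability $q_{j,h}(x)(1-u')$. Neither probability depends on the other statuses. So the message has law $q_{j,h}$, and the claim holds at $hx$.

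Let $\lambda$ be the law on leaves generated by the $\lambda_h$. The ratios $r_{h,j}$ telescope, so adversary $j$ reaches $\omega$ with probability $\lambda(\omega)v_j(\omega)/v_j(\emptyset)$. Since $v_j(\omega)=1$ when $o(\omega)\ne j$, we get $\varphi_j\le1/v_j(\emptyset)$.

**The product bound.** Let $W(h)=G(\mathbf v(h))e^{\kappa a(h)}$. Since $G$ is multiplicative, (7) says that $W$ is a supermartingale under $\lambda$.

Every leaf has $W(\omega)\ge e^{\kappa A}$. Indeed, if $a(\omega)=A$, this follows from $G(\mathbf v(\omega))\ge1$. Otherwise $y(\omega)=L$, and then $G(\mathbf v(\omega))\ge(1+L)^{\alpha_*}=e^{\kappa A}$. Therefore $G(\mathbf v(\emptyset))\ge e^{\kappa A}$, which gives (9).

**The number of corruptions.** Call it $D$. By Lemma 8(b), the probabilities of the corruption lotteries sum to at most $K_j$ in every execution. For $\theta\ge0$, a lottery of probability $p$ has moment generating function at most $\exp(p(e^\theta-1))$. The associated exponential supermartingale gives $\mathbb E\,e^{\theta D}\le\exp(K_j(e^\theta-1))$. With $\theta=\ln(k/K_j)$, Markov's inequality yields
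$$-\ln\Pr[D>k]\ \ge\ k\ln\frac k{K_j}-k+K_j=\int_{K_j}^k\frac{k-t}{t}\,dt\ \ge\ \frac{(k-K_j)^2}{2k}.$$
An adversary that gives up instead of making corruption number $k+1$ proves (10). ∎

Equal weights give the form announced in the Introduction.

**Corollary 10.** Let $K>0$ and $\xi=mK/(n(m-1))$, so that $\xi\le2K/n$. The parameters can be chosen so that $K_j\le(1+\xi)K$ for all $j$ and
$$\Big(\prod_j\varphi_j\Big)^{1/m}\le\exp\Big(-\frac{K^2}{2n(m-1)}\Big).$$

The proof is in Appendix I.2.

## 5 Protocols and related properties

In both protocols of this section each party speaks once. Repeated turns therefore do not improve the order of the bounds in Theorems 4 to 6.

**Duplicating and deleting.** We maintain a list of tokens labeled by outcomes. The list is kept long, so that one message can increase the share of a label only by a small factor. Repeated resampling then makes most labels die out, as in the Wright–Fisher model of genetic drift.

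> **Algorithm 2** (for $k\le n/4$)
>
> **Step 1.** Create $s_0=m\lceil k/m\rceil$ tokens, equally many for each outcome. Put $n_1=\lfloor n/2\rfloor$ and $\nu=\ln(s_0/k)/n_1$.
>
> **Step 2.** For $t=1,\dots,n_1$, party $t$ keeps a uniformly random subset of $s_t=\max\{k,\lfloor e^{-\nu}s_{t-1}\rfloor\}$ tokens.
>
> **Step 3.** For each remaining party in turn: if the list has exactly $k$ tokens, duplicate all of them; the party then deletes one uniformly random token.
>
> **Step 4.** Output the label of the first surviving token.

**Theorem 11.** For every $T\subseteq[m]$ and every adaptive adversary making at most $k$ corruptions, Algorithm 2 satisfies
$$\Pr[o\in T]\le4500\,\Big(1+\frac mk\Big)^{3k/n}\Big(1+\frac{k^2}n\Big)\frac{|T|}m.$$

The proof, in Appendix I.4, adapts the classical survival estimate for critical branching processes to the presence of an adversary.

**Vetoes with a default outcome.** For unequal budgets we use bins of unequal probabilities, and the cheapest outcome serves as a default. Let $H$ be as in Theorem 6 and $t=\sqrt{\max\{1,H\}}$. For $j\ge2$, put
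$$\theta_j=\min\{1/4,\ t^2n/k_j^2\},\qquad d_j=t\sqrt{n\theta_j}.$$
If $\sum_{j\ge2}\theta_j<1/4$, let $J=\{2,\dots,m\}$. Otherwise let $J$ be a minimal subset of $\{2,\dots,m\}$ with $\sum_{j\in J}\theta_j\ge1/4$. In both cases $\sum_{j\in J}\theta_j\le1/2$.

> **Algorithm 3**
>
> **Step 1.** Each party vetoes at most one outcome. It vetoes $j\in J$ with probability $\theta_j$, and otherwise abstains.
>
> **Step 2.** Output the smallest $j\in J$ with at most $n\theta_j+5d_j$ vetoes. If there is none, output $1$.

**Theorem 12.** If $n\ge100$ and $k_m\le n/10$, Algorithm 3 satisfies $\varepsilon_j(\Pi,k_j)\ge\Phi(-8t)$ for every $j$.

The proof is in Appendix I.5.

## 6 Discussion

**Entropy loss.** The quantity $\ln(m\sigma)$ is the least loss of min-entropy that a protocol can guarantee. In the tight range of Theorem 4 it equals
$$\min\{\ln m,\ \ln(1+k^2/n)\}\pm O(1).$$
Lemma A in the Appendix adds the lower bound $(k/n)\ln m$. For $k>n/4$ this is within a factor $4$ of the trivial upper bound $\ln m$. Together with (2) and (3), it gives for all parameters
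$$1+\ln(m\sigma)=\Theta\Big(1+\min\Big\{\ln m,\ \ln\Big(1+\frac{k^2}n\Big)+\frac kn\ln m\Big\}\Big).$$

**Avoiding bad sets.** Selection protocols are often asked to avoid an unknown set of small density. Split $[m]$ into $b$ nearly equal blocks, with $2\le b\le m$, and apply (4) to the index of the block. Some block can be hit with probability at least $1-2e^{-k^2/(32nb)}$. Conversely, in the tight range, Theorem 11 avoids every set of density $o(n/k^2)$ with probability $1-o(1)$ once $k\ge\sqrt n$. So for $\sqrt n\le k\le\sqrt{nm}$ in that range, the critical density is of order $n/k^2$.

**Seeing a message before corrupting.** For one bit, adaptive and strongly adaptive adversaries have the same threshold up to polylogarithmic factors. For $m$ outcomes they do not. Some outcome has probability at least $1/m$, so the attack of Efron (2026) forces it with $O(\sqrt{n\log m})$ expected corruptions. The threshold found here is $\Theta(\sqrt{nm})$ for $m\le n$.

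**Limits.** The constants in Theorems 4 and 6 do not match. For $m>ke^{n/k}$ we determine the entropy loss only up to constants. The attack uses a fixed point over the whole protocol tree, which the model permits, and we make no claim about its running time.

## 7 Conclusion

For $m\le n$, a selection among $m$ outcomes can withstand $\Theta(\sqrt{nm})$ adaptive corruptions and no more. Below this threshold the adversary's unavoidable gain is a factor $\Theta(1+k^2/n)$. Above it, for sublinear budgets, the lightest bin has the optimal exponent. The attack applies a clamp like that of mentored decoding to $m$ drafters with a common target, which lets every corruption be charged to a separation between $m$ transcript distributions. Natural next questions are the exact limiting value when $k$ is proportional to $\sqrt{nm}$, and whether a few simultaneous rounds can replace the sequential turns of Algorithm 2.

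# Appendix

## I Proofs

### I.1 Proof of Lemma 7

**Item 1.** Taking every coordinate of $\mathbf w$ equal to $\min_jz_j$ gives $N(\mathbf z)\ge(1-\beta)\min_jz_j>0$. The function $F$ is concave and the set $\{(\mathbf w,\mathbf z):\mathbf0\le\mathbf w\le\mathbf z\}$ is convex. So $N$ is concave, and hence continuous on the open orthant.

**Item 2.** Let $\mathbf w'$ be $\mathbf w$ with its $j$-th coordinate multiplied by $e^{\gamma/\alpha_j}$. By the weighted AM–GM inequality,
$$G(\mathbf w)=\beta G(\mathbf w')\le\beta\,\boldsymbol\alpha^\top\mathbf w'=\beta\,\boldsymbol\alpha^\top\mathbf w+c_jw_j.$$
Thus $F(\mathbf w)\le c_jw_j\le c_jz_j$. For the stated $\mathbf z$, the choice $\mathbf w=\mathbf z$ makes $\mathbf w'$ constant and gives equality.

**Item 3.** A maximizer has $F(\mathbf w)>0$, so $\mathbf w>\mathbf0$. The derivative $\partial_jF=\alpha_j(G(\mathbf w)/w_j-\beta)$ must be nonnegative, and it must vanish if $w_j<z_j$. This is the clamp.

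Put $b_j=\alpha_j\ln\big(G(\mathbf w)/(\beta w_j)\big)\ge0$, so that $\sum_jb_j=\gamma$. Using $1-e^{-s}\ge s/(1+s)$ for $s\ge0$,
$$\frac{F(\mathbf w)}{G(\mathbf w)}=\sum_j\alpha_j\big(1-e^{-b_j/\alpha_j}\big)\ge\sum_j\frac{b_j}{1+b_j/\alpha_j}\ge\frac{\gamma}{1+\gamma/\alpha_*}=\kappa.$$

**Item 4.** Jensen's inequality and item 1 give $0\le\delta<1$. Let $\mathbf w$ be a maximizer for $\mathbf z$. Then $\mathbf w\odot\mathbf r$ is feasible for $\mathbf z\odot\mathbf r$, so
$$(1-\delta)N(\mathbf z)\ \ge\ \mathbb E\,F(\mathbf w\odot\mathbf r)=N(\mathbf z)-G(\mathbf w)\big(1-\mathbb E\,G(\mathbf r)\big).$$
By item 3, $1-\mathbb E\,G(\mathbf r)\ge\delta N(\mathbf z)/G(\mathbf w)\ge\kappa\delta$. Finally, $1-\kappa\delta\le e^{-\kappa\delta}$. ∎

### I.2 Proof of Corollary 10

Let $E(s)=(e^s-1)/s=\int_0^1e^{st}\,dt$. In this notation,
$$c_j=\beta\gamma E(\gamma/\alpha_j),\qquad1-\beta=\beta\gamma E(\gamma).\tag{11}$$
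Choose $\alpha_j=1/m$, $\mathbf z^0=\mathbf1$, $\gamma=K/(n(m-1))$ and $A=(1+\xi)K/2$. Then $\xi=m\gamma$ and $\kappa=\gamma/(1+\xi)$. So $\kappa A=K^2/(2n(m-1))$, and (9) gives the product bound.

Since $N(\mathbf1)\ge1-\beta$, we have $u_j(\mathbf1)\ge E(\gamma)/E(\xi)$. The function $\ln E$ has derivative $1/2$ at zero. Its second derivative is the variance of a distribution on $[0,1]$, and so is at most $1/4$. Therefore
$$1-u_j(\mathbf1)\le\ln\frac{E(\xi)}{E(\gamma)}\le(\xi-\gamma)\Big(\frac12+\frac\xi4\Big)\le\frac{(1+\xi)K}{2n}.$$
This gives $K_j\le(1+\xi)K$. ∎

### I.3 Proofs of Theorems 4, 5 and 6

We first reprove the static attack of Goldreich et al. (1998).

**Lemma A.** If an outcome has honest probability $p>0$, some fixed coalition of $k$ parties obtains it with probability at least $p^{1-k/n}$. In particular, $\sigma(n,m,k)\ge m^{k/n-1}$.

*Proof.* The case $k=n$ is clear, so let $\rho=k/n<1$. Let $p(h)$ be the honest probability of the outcome from node $h$. Let $V_C(h)$ be the best probability achievable from $h$ by coalition $C$. We show by backward induction that the geometric mean of $V_C(h)$ over all $C$ of size $k$ is at least $p(h)^{1-\rho}$. This holds at the leaves.

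At an internal node $h$, let $g_1(x)$ be the geometric mean of $V_C(hx)$ over coalitions containing the speaker. Let $g_0(x)$ be the same mean over the other coalitions, and let $g^*=\max_xg_1(x)$. The induction hypothesis gives $p(hx)\le(g^*)^{\rho/(1-\rho)}g_0(x)$. Averaging under $P_h$ gives
$$p(h)^{1-\rho}\le(g^*)^\rho(\mathbb E\,g_0)^{1-\rho}.$$
Coalitions containing the speaker choose the message, so their geometric mean at $h$ is at least $g^*$. For the others it is at least $\mathbb E\,g_0$, by Hölder's inequality. This completes the induction. ∎

**Theorem 4.** If $\ln m>k/8$, Lemma A gives
$$m\sigma\ge e^{k^2/(8n)}\ge1+\frac{k^2}{8n},$$
which implies (2).

Otherwise, apply Corollary 10 with $K=k/4$. Then $\xi\le1/2$ and $K_j\le k/2$. By (10),
$$\sigma\ \ge\ 1-e^{-k^2/(32nm)}-e^{-k/8}\ \ge\ \frac12\min\Big\{1,\frac{k^2}{32nm}\Big\}-\frac1m.$$
Adding $2\sigma\ge2/m$ gives $3\sigma\ge\frac1{64}\min\{1,(1+k^2/n)/m\}$, which is (2).

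Inequality (3) is Theorem 11 for singletons. If $k\le n/4$ and $m\le ke^{n/k}$, then $(1+m/k)^{3k/n}\le2^{3/4}e^3$, so the two bounds match up to a constant. ∎

**Theorem 5.** Let $\eta=\sqrt{k/n}\le1$, and apply Corollary 10 with $K=k/(1+3\eta)$. Then $\xi\le2\eta^2\le2\eta$, so $k-K_j\ge\eta K$. The last term of (10) is at most $\exp(-K^2/2n)$. Some $j$ has $\varphi_j\le\exp(-K^2/(2n(m-1)))$, and (4) follows.

In the asymptotic regime, $m=o(k^2/n)=o(k)$. Lemma 3 then gives $1-\sigma\ge\Phi(-x)$ with $x=(1+o(1))k/\sqrt{n(m-1)}\to\infty$. Since $-\ln\Phi(-x)\sim x^2/2$, this matches (4). ∎

**Theorem 6.** The converse is Theorem 12. For the attack, let $S=\sum_{j\ge2}1/k_j$, so that $H=k_1/(nS)$ and $nS\ge1$. Choose
$$\alpha_1=\frac12,\qquad\alpha_j=\frac1{2Sk_j}\ \ (j\ge2),\qquad\gamma=\frac1{16nS},\qquad A=\frac{k_1}4,$$
and $\mathbf z^0=(1,e^{2\gamma},\dots,e^{2\gamma})$.

For $j\ge2$ we have $\gamma/\alpha_1\le\gamma/\alpha_j=k_j/(8n)\le1/8$. Hence $\kappa\ge8\gamma/9$ and $\kappa A\ge H/72$.

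Lemma 7.2 gives $N(\mathbf z^0)=c_1$, so $u_1(\mathbf z^0)=1$. For $j\ge2$, we use (11) and $1\le E(s)\le e^s$ to get
$$u_j(\mathbf z^0)=\frac{e^{-2\gamma}E(2\gamma)}{E(\gamma/\alpha_j)}\ge e^{-2\gamma/\alpha_j}\ge1-\frac{k_j}{4n}.$$
Thus $K_j\le k_j/2$ for every $j$. By (9) and (10), some $j$ has $\varepsilon_j(\Pi,k_j)\le e^{-H/72}+e^{-k_j/8}$. Since $k_j\ge k_1\ge H$, this is at most $2e^{-H/72}$. ∎

### I.4 Proof of Theorem 11

Let $X$ be the fraction of tokens whose label is in $T$. Initially $X=|T|/m$. Duplication leaves $X$ unchanged, and an honest message preserves its conditional expectation. Each party speaks once, so at most $k$ messages are corrupted. It suffices to bound the probability that $X>0$ at the end.

**Step 2 of the algorithm.** By induction, $s_t\le\max\{k,e^{-\nu t}s_0\}$, so this step ends with $k$ tokens. Since $e^{-\nu}s_{t-1}<s_t+1$, any message multiplies $X$ by at most
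$$s_{t-1}/s_t\le e^\nu(1+1/k).$$
Dividing $X$ by the right-hand side at each corrupted message gives a supermartingale. Let $X_0$ be the value of $X$ when Step 3 starts. Using $s_0\le m+k$ and $n_1\ge n/3$, we obtain
$$\mathbb E\,X_0\le e^{\nu k+1}\,\frac{|T|}m\le e\,\Big(1+\frac mk\Big)^{3k/n}\frac{|T|}m.\tag{12}$$

**Step 3 of the algorithm.** Condition on the history before this step. Each deletion is from a list of size $s\in[k+1,2k]$, so it multiplies $X$ by at most $1+1/k$. By the same discounting and the maximal inequality for nonnegative supermartingales,
$$\Pr[X\text{ exceeds }1/2\text{ at some time in Step 3}]\le2eX_0.\tag{13}$$

An honest deletion changes $X$ by $\Delta=(X-B)/(s-1)$, where $B$ is Bernoulli with mean $X$. So $\mathbb E\Delta=0$ and $|\Delta|\le1/k$. If $X\le1/2$, then also $\mathbb E\Delta^2\ge X/(8k^2)$.

We have $e^{-u}\ge1-u+u^2/3$ on $[-1,1]$, and $\ln(1+u)\ge24u/25$ on $[0,1/48]$. Hence, for $0<c\le k$ and $X\le1/2$,
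$$\mathbb E\,e^{-c(X+\Delta)}\ \ge\ e^{-cX}\Big(1+\frac{c^2X}{24k^2}\Big)\ \ge\ \exp\Big(-\Big(c-\frac{c^2}{25k^2}\Big)X\Big).\tag{14}$$

Let $D$ and $U$ count the corrupted and the honest messages so far in Step 3. Put $n'=n-n_1-k\ge n/4$ and
$$c=\frac{(1+1/k)^{k-D}}{e/k+\max\{0,n'-U\}/(25k^2)}\ \le\ k.$$
We claim that $1-e^{-cX}$, stopped as soon as $X>1/2$, is a supermartingale.

- A corrupted message divides $c$ by $1+1/k$, so $cX$ does not increase.
- An honest message replaces $c$ by a value $c'\le k$, known before the draw, with $1/c\le1/c'+1/(25k^2)$. This implies $c'-c'^2/(25k^2)\le c$, and (14) applied to $c'$ gives the claim.

The initial value of the supermartingale is at most $cX_0\le100e\,k^2X_0/n$. At the end, $U\ge n'$, so $c\ge k/e$. If the process was not stopped and $X>0$, then $X\ge1/(2k)$, and the final value is at least $1-e^{-1/(2e)}>1/6$. Markov's inequality and (13) give
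$$\Pr[X>0\text{ at the end}]\le\Big(2e+600e\,\frac{k^2}n\Big)X_0.$$
Taking expectations, and using (12) and $600e^2<4500$, proves the theorem. ∎

### I.5 Proof of Theorem 12

The definition of $\theta_j$ gives $d_j\ge k_j\theta_j$. Put $d=\sum_{j\in J}d_j$ and $\theta=\sum_{j\in J}\theta_j$.

We first check that $k_1\le4d$. If $\theta\ge1/4$, then $d\ge k_1\theta\ge k_1/4$. Otherwise $J=\{2,\dots,m\}$ and $\theta_j=t^2n/k_j^2$ for all $j\ge2$, so $d=t^2\sum_{j\ge2}n/k_j\ge k_1$.

As in Lemma 3, we read the honest messages off an i.i.d. sequence. Outcomes outside $J\cup\{1\}$ never occur, which leaves two cases.

**Case 1: outcome $1$.** It requires more than $n\theta+5d$ vetoes in total. There are at most $B+k_1$ vetoes, where $B\sim\mathrm{Bin}(n,\theta)$. So it requires $B-\mathbb EB>d$. Since $\mathrm{Var}\,B\le\sum_{j\in J}n\theta_j\le d^2$, Cantelli's inequality bounds this probability by $1/2$. Hence $\varepsilon_1(\Pi,k_1)\ge1/2$.

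**Case 2: outcome $j\in J$.** It receives at least $B_j\sim\mathrm{Bin}(n-k_j,\theta_j)$ vetoes. It is excluded if $B_j\ge l=\lfloor n\theta_j+5d_j\rfloor+1$.

We have $H\le k_1k_2/n\le n/100$ and $n\ge100$. So $t\le\sqrt n/10$ and $d_j\le n/20$. It follows that
$$\mathbb EB_j\le l\le n/2+1\le0.675\,n\le(n-k_j)(1-\theta_j),$$
and (1) applies.

Moreover, $d_j\ge\min\{\sqrt n/2,\ n/k_j\}\ge5$. Therefore
$$l-\mathbb EB_j\le k_j\theta_j+5d_j+1\le6.2\,d_j,\qquad\mathrm{Var}\,B_j\ge0.675\,d_j^2/t^2.$$
By (1), $\varepsilon_j(\Pi,k_j)\ge\Phi(-6.2\,t/\sqrt{0.675})\ge\Phi(-8t)$. ∎
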